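# How prominent can a spurious maximum be in sparse component analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse component analysis estimates pure spectra as local maxima of the ratio of the $L_2$ norm to the $L_1$ norm over combinations of measured mixtures. There can be more maxima than sources. We ask whether the surplus maxima must be shallow, measuring depth by prominence: the height of a maximum divided by that of the highest pass leading to a higher one. For any data of rank $K\ge2$, at most $K$ maxima have prominence above $\sqrt{2K/(K+1)}$, and they are linearly independent. The constant is best possible for every $K$, and we determine the structure of the extremal spectra. The constant tends to $\sqrt2$, the prominence of disjoint, equally sparse sources, and no fixed smaller number can replace it. For every $1<\tau<\sqrt2$ there is $\gamma>0$ such that, for all large $K$, some data of rank $K$ have at least $\exp(K^\gamma)$ maxima of prominence above $\tau$, if the number of samples is unrestricted. For noise-free sources satisfying an explicit condition on overlap, correlation and relative sparsity, the $K$ most prominent maxima are exactly the sources.

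*Keywords:* Sparse component analysis; Blind source separation; EPR spectroscopy; Spurious maxima; Prominence

## 1. Introduction

A spin trapping EPR measurement usually records several radicals at once, and the pure spectra have to be estimated from mixtures. Independent component analysis can be used for this purpose [1], but overlapping spectra are correlated and the estimates are then distorted. Chang et al. [2] proposed instead to take the local maxima of a sparsity function over all combinations of the mixtures. For superoxide and hydroxyl adducts they found three maxima, of which one was spurious. They kept the least correlated pair, and remarked that a general way of recognizing the true solutions was lacking.

Spurious optima are also known for entropy contrasts [3] and for FastICA [4]. For sparsity criteria, favorable landscapes have been established under random source models [5]. Local optimality conditions for the ratio of norms are given in [6], and the difficulty of approximating its global maximum is studied in [7]. The closest selection principle is that of Wang, Wu and Yu [8]. Under assumptions on the source distribution, they show that the true dictionary is the only sharp local minimum of an expected $L_1$ objective. That principle does not carry over to finitely sampled spectra, where every local maximum of the sparsity is a corner.

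The question addressed here is whether the depth of a maximum is constrained by the sparsity function itself, whatever the data. We use topographic prominence, which is zero-dimensional persistence [9] on a logarithmic scale and is an established way of selecting modes in clustering [10]. The nearest geometric work known to us is that of Domokos and Lángi [11], who study other measures of robustness for equilibria of convex bodies in two and three dimensions. We know of no earlier bound on the prominence of sparsity maxima.

In this study we find the exact prominence above which surplus maxima are impossible, and show that in high dimension superpolynomially many maxima can come close to it. Section 2 presents the theory. Section 3 defines three model systems, which are evaluated exactly in Section 4. Section 5 discusses the results, and the proofs are in Appendix A.

## 2. Theory

### 2.1. Sparsity maxima of a set of mixtures

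Let the mixtures span a subspace $V\subset\mathbb R^N$ of dimension $K\ge2$. In the noise-free model of [2], with a mixing matrix of full column rank, $V$ is also the span of the sources $x_1,\dots,x_K$. The sparsity of a nonzero $z\in V$ is

$$S(z)=\sqrt N\,\frac{\|z\|_2}{\|z\|_1}.\tag{1}$$

Proportional signals are identified, and a *maximum* means a local maximum of $S$ on the resulting projective space. A maximum is a local maximum of the Euclidean norm on the polytope $\{z\in V:\|z\|_1\le1\}$. By strict convexity it is a vertex, so there are finitely many.

We call $\langle u,v\rangle/(\|u\|_2\|v\|_2)$ the correlation of $u$ and $v$. Every example below can be given zero mean, without changing sparsities or correlations, by appending to each signal its negative.

### 2.2. Prominence and its sharp threshold

List the maxima in order of decreasing sparsity, breaking ties arbitrarily. The first is assigned prominence $\infty$. For any other maximum $u$, define

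$$P(u)=\inf_{\Gamma}\ \max_{z\in\Gamma}\ \frac{S(u)}{S(z)},\tag{2}$$

where $\Gamma$ ranges over continuous paths from $u$ to an earlier maximum in the list.

For $\tau>1$, let $\mathcal N_K(\tau)$ be the largest possible number of maxima with $P>\tau$, over all $N$ and all $V$ of dimension $K$. Put

$$\tau_K=\sqrt{\frac{2K}{K+1}}.$$

**Theorem 1.** *For every $K\ge2$ the following hold.*

1. *Every finite prominence is at most $\sqrt2$. The maxima with $P>\tau_K$ are linearly independent.*
2. *$\mathcal N_K(\tau)=K$ for $\tau_K\le\tau<\sqrt2$, whereas $\mathcal N_K(\tau)\ge K+1$ for $1<\tau<\tau_K$.*
3. *If $K+1$ maxima have $P\ge\tau_K$, then they are equally sparse and, with suitable signs and unit $L_2$ norms, they sum to zero. At each sample either none or exactly two of them are nonzero. Each pair shares the fraction $1/K$ of its members' $L_1$ norm.*
4. *$\mathcal N_2(\tau)$ is the largest integer $m$ with $\tau\cos(\pi/2m)<1$.*
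5. *$\mathcal N_K(\tau)\le\bigl(1+(1-\tau^{-2})^{-1/2}\bigr)^K$ for every $\tau>1$.*

Appendix A.1 contains the proof. No model for sources or noise is involved. For two mixtures, a third maximum can never stand more than a factor $2/\sqrt3\approx1.155$ above its pass.

### 2.3. Selection of the sources

Theorem 1 limits the number of prominent maxima, but does not say that they are sources. For this, some assumption on the sources is needed.

Let $x_1,\dots,x_K$ be a basis of $V$. Suppose that each $x_k$ has at most a fraction $\eta$ of its $L_1$ norm on samples where another source is nonzero. Let $\rho$ be the largest absolute correlation between two sources, and let $\sigma=\max_kS(x_k)/\min_kS(x_k)$.

**Theorem 2.** *Suppose that*

$$\kappa=\frac{1-2\eta-\rho\sigma}{\sigma}>0\qquad\text{and}\qquad(1-\eta)\sqrt{1+\kappa^2}>1.\tag{3}$$

*Then every source is a maximum with $P\ge\sqrt{1+\kappa^2}$, and every other maximum has $P\le1/(1-\eta)$. In particular, the sources are the $K$ most prominent maxima.*

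This is proved in Appendix A.2. Condition (3) does not involve $K$ or $N$. For equally sparse sources it holds, for example, when $\rho=0$ and $\eta\le1/6$, or when $\rho\le0.35$ and $\eta\le0.09$.

### 2.4. The number of maxima below the threshold

Since $\tau_K\to\sqrt2$, one may hope for a fixed threshold below $\sqrt2$ that leaves only a moderate number of candidates. The bound in Theorem 1(5) uses only convexity, and a polytope defined by an $L_1$ norm is far more special than a general convex body. Nevertheless, no polynomial bound holds.

**Theorem 3.**

1. *There is an absolute constant $\tau_0>1$ such that $\mathcal N_K(\tau_0)\ge2^{K-1}$ for all sufficiently large $K$.*
2. *For every $1<\tau<\sqrt2$ there is $\gamma>0$ such that $\mathcal N_K(\tau)\ge\exp(K^\gamma)$ for all sufficiently large $K$.*

The proof occupies Appendix A.3. Whichever $K$ signals are the true sources, all but at most $K$ of these maxima are spurious. Together with Theorem 1(5), the first statement gives $\log\mathcal N_K(\tau)=\Theta(K)$ for each fixed $1<\tau\le\tau_0$.

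### 2.5. Data processing procedure

The theorems suggest the following selection step.

1. Find the maxima of $S$ and list them by height.
2. Compute their prominences from Eq. (2).
3. Keep the $K$ most prominent maxima.

For two mixtures $y_1,y_2$, the vertices of the polygon $\{z\in V:\|z\|_1\le1\}$ are the normalized nonzero signals $\pm(y_2(n)y_1-y_1(n)y_2)$. The least sparse point of an edge is its point nearest the origin, so all passes can be computed exactly. No efficient algorithm is claimed for large $K$.

## 3. Model spectra

### 3.1. Two sources with one shared line

Let $\mathbf 1$ and $\mathbf 0$ be constant blocks of 24 samples, and take

$$x_1=(6,\mathbf 1,\mathbf 0),\qquad x_2=(6,\mathbf 0,\mathbf 1).$$

### 3.2. Harmonic signals

For $m\ge2$, take the plane spanned by the signals $z_\theta(n)=\sin(\pi n/m-\theta)$, $n=1,\dots,m$.

### 3.3. Spectra indexed by a complete graph

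Use one sample for each pair $0\le i<j\le K$. The signals $z_c(i,j)=c_i-c_j$, with $c\in\mathbb R^{K+1}$, form a space of dimension $K$. The coordinate vectors $c=e_0,\dots,e_K$ give $K+1$ spectra, any two of which share one line with opposite signs.

## 4. Results

### 4.1. Comparison with selection by correlation

In Section 3.1 the polygon has vertices $\pm x_1/30$, $\pm x_2/30$ and $\pm(x_1-x_2)/48$, with squared lengths $1/15$, $1/15$ and $1/48$. The edge between the sources has its nearest point in its interior, at squared distance $4/75$ from the origin. The same is true of the other two edges, with squared distance $4/195$. All three vertices are therefore maxima.

| Maximum | Absolute correlation with $x_1$ | Prominence |
|---|---|---|
| $x_1$ | $1$ | $\infty$ |
| $x_2$ | $0.6$ | $\sqrt{5/4}\approx1.118$ |
| $x_1-x_2$ | $1/\sqrt5\approx0.447$ | $\sqrt{65/64}\approx1.008$ |

A least correlated pair contains the spurious signal. The two most prominent maxima are the sources, even though condition (3) fails here.

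### 4.2. The extremal case for two mixtures

In Section 3.2, $\|z_\theta\|_2^2=m/2$. The norm $\|z_\theta\|_1$ has period $\pi/m$ and equals $\cos(\theta-\pi/2m)/\sin(\pi/2m)$ on $[0,\pi/m]$. There are thus $m$ maxima, and every finite prominence equals $1/\cos(\pi/2m)$.

### 4.3. The extremal case for $K$ mixtures

In Section 3.3 let $u=z_{e_0}$, so that $\|u\|_1=\|u\|_2^2=K$. The signals orthogonal to $u$ are the $v=z_c$ with $c_0=0$ and $\sum c_i=0$. Let $w$ be the restriction of $v$ to pairs not containing $0$. Then

$$\|v\|_2^2=(K+1)\|c\|_2^2,\qquad\|w\|_2^2=K\|c\|_2^2,\qquad\|u+v\|_1\ge K+\|w\|_1.$$

Decompose $(c_1,\dots,c_K)$ into indicators of its nested level sets. This writes $w$ as a positive combination of signals with entries $0,\pm1$, each with at least $K-1$ nonzero entries, and without cancellation between them. Their $L_1$ norms add, so $\|w\|_1\ge\sqrt{K-1}\,\|w\|_2$. Hence

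$$\|u+v\|_1\ge\|u\|_1\left(1+\sqrt{\frac{K-1}{K+1}}\,\frac{\|v\|_2}{\|u\|_2}\right).$$

By Lemma 2 below and symmetry, all $K+1$ spectra are maxima with $P\ge\tau_K$.

## 5. Discussion and conclusions

Prominence gives a bound on the number of candidate spectra that holds for all data. Above $\sqrt{2K/(K+1)}$ there is never a surplus. With two or three mixtures, this threshold lies well below the value $\sqrt2$ attained by disjoint, equally sparse sources. With many mixtures the margin closes, and Theorem 3 shows that a fixed margin can admit superpolynomially many candidates. Any guarantee that uses a fixed lower threshold must therefore rest on assumptions about the data, as Theorem 2 does.

The results have limits. Exceeding the threshold does not by itself certify a source, and a true source can have small prominence if another is much sparser. Theorem 2 assumes noise-free data, and we have not tested the procedure on measured spectra. Theorem 3 is a worst-case statement whose constants we have not optimized. We do not know whether $\mathcal N_K(\tau)$ is fully exponential in $K$ for every fixed $\tau<\sqrt2$.

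## Appendix A

Throughout, $|\cdot|$ denotes the Euclidean norm.

### A.1. Proof of Theorem 1

**Lemma 1.** *If two distinct maxima have correlation $\rho$, the later one satisfies $P^2\le2/(1+|\rho|)$.*

*Proof.* Let $u$ be the later maximum and $v$ the earlier one, with $|u|=|v|=1$ and $\langle u,v\rangle=|\rho|$. Then $\|v\|_1\le\|u\|_1$. On the segment $[u,v]$ we have $\|z\|_1\le\|u\|_1$ and $|z|^2\ge(1+|\rho|)/2$. ∎

**Lemma 2.** *Let $\kappa>0$. If $\|u+v\|_1\ge\|u\|_1(1+\kappa|v|/|u|)$ for all $v\in V$ orthogonal to $u$, then $u$ is a maximum and $P(u)\ge\sqrt{1+\kappa^2}$.*

*Proof.* With $t=|v|/|u|$, we have $S(u)/S(u+v)\ge(1+\kappa t)/\sqrt{1+t^2}$. On $[0,\kappa]$ this bound increases strictly from $1$ to $\sqrt{1+\kappa^2}$. Thus $u$ is a maximum, and a path to an earlier one must cross $t=\kappa$. ∎

**(1)** The first assertion follows from Lemma 1. The same lemma shows that maxima with $P>\tau_K$ have pairwise correlations $|\rho|<1/K$. The Gram matrix of any $K+1$ or fewer of them is strictly diagonally dominant, hence nonsingular. There are therefore at most $K$ of them, and they are independent. (This step is the case of $K+1$ vectors in the Welch bound [12].)

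**(2)** For $V=\mathbb R^K$, Lemma 2 applies to each coordinate vector with $\kappa=1$. Together with (1), this gives the equality. The inequality follows from Section 4.3.

**(3)** Let $u_0,\dots,u_K$ be these maxima, of unit length. Their correlations satisfy $|\rho_{ij}|\le1/K$. Choose signs so that $\sum\alpha_iu_i=0$ with $\alpha_i\ge0$ not all zero. For a largest coefficient,

$$\alpha_i=-\sum_{j\ne i}\alpha_j\rho_{ij}\le\frac1K\sum_{j\ne i}\alpha_j\le\alpha_i .$$

All coefficients are therefore equal, $\sum u_i=0$, and $\rho_{ij}=-1/K$ for all $i\ne j$.

On the segment from $u_i$ to $-u_j$, the Euclidean norm is at least $1/\tau_K$, with equality only at the midpoint. Since the later endpoint has $P\ge\tau_K$, the proof of Lemma 1 forces

$$\tfrac12\|u_i-u_j\|_1=\max(\|u_i\|_1,\|u_j\|_1).$$

Hence the $L_1$ norms are equal and $u_i(n)u_j(n)\le0$ at every sample. At most two signals are nonzero at any sample, and their values sum to zero.

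Let $w_{ij}$ be the shared fraction, so that $\sum_{j\ne i}w_{ij}=1$. For $0\le t\le1$,

$$\frac{\|u_i+tu_j\|_1}{\|u_i\|_1}=1+t-2tw_{ij},$$

$$\tau_K^2|u_i+tu_j|^2-\Bigl(1+t-\frac{2t}K\Bigr)^2=\frac{(K-1)\bigl(K-(K+2)t\bigr)^2}{K^2(K+1)}\ge0 .$$

If $w_{ij}>1/K$, then $S>S(u_i)/\tau_K$ along the whole segment $[u_i,u_i+u_j]$, and likewise along $[u_i+u_j,u_j]$. This contradicts the prominence of the later endpoint. Thus all $w_{ij}\le1/K$, and equality follows.

**(4)** Among $m\ge2$ lines through the origin of a plane, two make an angle of at most $\pi/m$. Lemma 1 gives the upper bound, and Section 4.2 attains it.

**(5)** By Lemma 1, unit representatives of maxima with $P>\tau$ are more than $2(1-\tau^{-2})^{1/2}$ apart. Balls of half this radius around them are disjoint, and comparison of volumes gives the bound. ∎

### A.2. Proof of Theorem 2

Normalize $\|x_k\|_1=1$, so that $|x_j|\le\sigma|x_k|$ for all $j,k$. Let $v=\sum\alpha_jx_j$ be orthogonal to $x_k$, and put $A=\sum_{j\ne k}|\alpha_j|$. Orthogonality gives $|\alpha_k|\le\rho\sigma A$. Since $v$ is the projection of $\sum_{j\ne k}\alpha_jx_j$ onto $x_k^\perp$, we also have $|v|\le\sigma A|x_k|$.

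The support of $x_k$ contributes at least $1+\alpha_k-\eta A$ to $\|x_k+v\|_1$. The samples belonging to exactly one other source contribute at least $(1-\eta)A$. Therefore

$$\|x_k+v\|_1\ge1+(1-2\eta-\rho\sigma)A\ge1+\kappa|v|/|x_k|,$$

and Lemma 2 proves the assertion about the sources.

Now let $z=\sum\alpha_kx_k$ be another maximum, with $\sum|\alpha_k|=1$. Then $\|z\|_1\ge1-\eta$, and $z$ lies in a simplex with vertices $\operatorname{sgn}(\alpha_k)x_k$, on which $\|\cdot\|_1\le1$.

On any line through a point, a convex function is nondecreasing in at least one of the two directions. Passing successively to faces of smaller dimension, we can thus join $z$ to a vertex $\pm x_k$ without decreasing the Euclidean norm. Along this path $S\ge(1-\eta)S(z)$.

If $x_k$ were later than $z$ in the list, the reversed path would give $P(x_k)\le1/(1-\eta)$, contrary to (3). So $x_k$ is earlier, and $P(z)\le1/(1-\eta)$. ∎

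### A.3. Proof of Theorem 3

We first construct exponentially many shallow peaks and then deepen them by a symmetric tensor power. The first stage uses a random Fourier field resembling the random energy model [13], and establishes an overlap gap in the sense of [14]. The second borrows from proofs of de Finetti theorems [15] the idea of conditioning on tensor factors until the remainder is nearly a product.

#### A.3.1. From norms to signals

An *$L_1$ norm* on a Euclidean space $E$ will mean a norm

$$h(u)=\int|\langle y,u\rangle|\,d\mu(y),$$

where $\mu$ is a finite measure of bounded support. The Euclidean norm is one example. Write $s(u)=|u|/h(u)$.

**Lemma 3.** *Let $\dim E\le K$, $a>b>0$ and $a/b>\tau>1$. Suppose that $s\ge a$ at $m$ points of the projective space of $E$, and that every path joining two of them meets $\{s\le b\}$. Then $\mathcal N_K(\tau)\ge m$.*

*Proof.* If $\dim E<K$, add orthogonal coordinates $w$ and use the norm $h(u)+|w|/b$. If the new ratio at $(u,w)$ exceeds $b$, then $|u|+|w|>bh(u)+|w|$, so $s(u)>b$. The hypothesis is therefore preserved, and we may assume $\dim E=K$.

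Approximate $h$ uniformly on the unit sphere by a finite sum $\sum_i|\langle y_i,u\rangle|$. For a large integer $q$, form a signal $z(u)$ from $q^2$ copies of each number $\langle y_i,u\rangle/q^2$, followed by the $K$ coordinates of $u/\sqrt q$. This map is linear and injective. As $q\to\infty$, uniformly on the sphere,

$$\|z(u)\|_1\to\sum_i|\langle y_i,u\rangle|,\qquad\sqrt q\,\|z(u)\|_2\to|u|.$$

Thus $S(z(u))$ can be made proportional to $s(u)$ up to an arbitrarily small relative error. The hypothesis then holds for $S$, with constants $a',b'$ such that $a'/b'>\tau$.

The $m$ points lie in different components of $\{S>b'\}$. Each of these components contains a maximum of height at least $a'$. The earliest maximum in the component has $P\ge a'/b'$. ∎

#### A.3.2. Exponentially many shallow peaks

**Lemma 4.** *For each $0<\delta<1$ there are $0<d\le1/4$ and $0<\varepsilon\le\delta d^2$ with the following property. For all large $n$ there are an $L_1$ norm $h$ on $\mathbb R^{n+1}$ and unit vectors $a_1,\dots,a_{2^n}$ such that:*

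- *(a) $h(u)\ge|u|$ for all $u$;*
- *(b) $h(a_j)\le1+\delta\varepsilon$ for all $j$;*
- *(c) if $|a|=1$ and $h(a)\le1+\varepsilon$, then $\sin\angle(a,a_j)\notin(d,2d)$ for all $j$;*
- *(d) $\sin\angle(a_i,a_j)\ge2d$ for $i\ne j$.*

*Proof.* We use three standard facts [16, 17].

- A $t$-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$, in a specified direction, with probability at most $e^{-x^2/2t^2}$. This applies to the supremum of a centered Gaussian process with variances at most $t^2$.
- (Sudakov–Fernique.) If one centered Gaussian process has smaller mean square increments than another, then its expected supremum is no larger.
- The singular values of a $Q\times n$ standard Gaussian matrix, $Q\ge n$, lie within $\sqrt n+x$ of $\sqrt Q$ with probability at least $1-2e^{-x^2/2}$.

Let $R$ be a large integer, and choose $L\in[R^4,R^4+\pi)$ with $\cos L=0$. Put

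$$Q=R^8n,\quad B=\log R,\quad\Lambda=\sqrt{2B},\quad\omega=R^{-7/2},\quad\nu=\frac{2}{B^2L^2R^4}\sim\frac{2}{B^2R^{12}}.$$

We always take $n$ sufficiently large in terms of $R$. The symbols $o$ and $O$ refer to $R\to\infty$, uniformly in such $n$ and in the vector variables. We write $\operatorname{av}$ for the average over $i=1,\dots,Q$.

*Step 1: a nearly Gaussian frame.* There are $g_1,\dots,g_Q\in\mathbb R^n$ such that, for all $v$:

- $\operatorname{av}\langle g_i,v\rangle^2=|v|^2$;
- the empirical law of the numbers $\langle g_i,v\rangle$ is within $\omega|v|$ of $N(0,|v|^2)$ in quadratic Wasserstein distance.

(Sharp asymptotic bounds of this kind are given in [18].) To see this, let $W(x)$ be the distance from the empirical law of $x\in\mathbb R^Q$ to $N(0,1)$. The function $W$ is $Q^{-1/2}$-Lipschitz. For a $Q\times n$ Gaussian matrix $G$ and a fixed unit vector $v$, $\mathbb E\,W(Gv)\to0$ as $n\to\infty$. A deviation of $4R^{-4}\sqrt B$ above the mean has probability at most $R^{-8n}$.

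Take a union bound over an $R^{-4}$-net of the sphere with at most $(3R^4)^n$ points. With probability tending to one, the singular values of $G/\sqrt Q$ also lie within $2R^{-4}$ of $1$. Hence $W(Gv)=O(R^{-4}\sqrt B)$ for all unit $v$. Replacing every singular value of $G$ by $\sqrt Q$ changes $W(Gv)$ by at most $2R^{-4}$. The rows of the new matrix are the required $g_i$.

Write $r=|v|$. Testing against Lipschitz functions, and using $(|t|-1)_+\le t^2/4$, gives

$$\operatorname{av}|\langle g_i,v\rangle|\ge(\sqrt{2/\pi}-\omega)r,\qquad\bigl|\operatorname{av}\cos\langle g_i,v\rangle-e^{-r^2/2}\bigr|\le\omega r,\tag{4}$$

$$\operatorname{av}(|\langle g_i,v\rangle|-1)_+^2\le\bigl(\tfrac{\sqrt3}{4}r^2+\omega r\bigr)^2.\tag{5}$$

*Step 2: a random field.* Let $\xi_i,\zeta_i$ be independent standard Gaussians, and put

$$p_i(t)=\xi_i\cos t+\zeta_i\sin t,\qquad f(w)=(nQ)^{-1/2}\sum_ip_i(\langle g_i,w\rangle).$$

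The field $f$ has variance $1/n$ and correlation $\operatorname{av}\cos\langle g_i,w-w'\rangle$. Its mean square increments are at most $|w-w'|^2/n$. Comparison with a linear Gaussian process shows that its expected supremum on any ball of radius $t$ is at most $t$. The following properties hold with probability tending to one as $n\to\infty$.

**(F1)** For $t=R$ and $t=2L$, $\ \sup_{|w|\le t}f(w)\le1+\sqrt{2\log4t}$.

Indeed, cover the ball by $(3t)^n$ unit balls. On each, the bound fails with probability at most $(4t)^{-n}$.

**(F2)** If $|w|\le R$ and $3\le|w-w'|\le10$, then $f(w)+f(w')\le1.45\Lambda$.

By (4), this sum has variance at most $2(1+e^{-9/2}+10\omega)/n\le2.1/n$. When $w$ is confined to a unit ball, its expected supremum is at most $1+11$. The same covering gives the bound $12+\sqrt{4.2\log4R}=(\sqrt{2.1}+o(1))\Lambda$, and $\sqrt{2.1}<1.45$.

**(F3)** There are $2^n$ points $w_j$, with $|w_j|\le7R/B$ and mutual distances at least $R/B$, such that $f(w_j)\ge(1-o(1))\Lambda$.

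By volume comparison, choose $2^n$ centers of norm at most $6R/B$ that are at least $3R/B$ apart. The ball of radius $R/B$ around each center contains $(R/B^2)^n$ points at mutual distances at least $B$. By (4), the correlations between these points are at most $e^{-B^2/2}+2\omega R=o(1)$. Comparison with independent Gaussians shows that the expected maximum over them is at least $(1-o(1))\Lambda$. The maximum falls below its mean by $2$ with probability at most $e^{-2n}$, and $2^ne^{-2n}\to0$.

**(F4)** Let $c_i=(\xi_i^2+\zeta_i^2)^{1/2}$, and let $\chi_i$ be the indicator of $c_i\le B$. Then $\operatorname{av}c_i(1-\chi_i)\le R^{-5}$ and $|\operatorname{av}\chi_i\xi_i|\le R^{-9}$.

This is the law of large numbers, the two means being $O(Be^{-B^2/2})$ and $0$.

Fix a realization satisfying (F1)–(F4).

*Step 3: the norm.* For $u=(u_0,\sqrt2\,v)\in\mathbb R^{n+1}$, define

$$h_0(u)=\operatorname{av}\int_{-1}^1|tu_0-\langle g_i,v\rangle|\,\bigl(1+B^{-2}\chi_ip_i(Lt)\bigr)\,dt.$$

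The weights lie between $1-1/B$ and $1+1/B$, so $h_0$ is an $L_1$ norm.

Take $u_0=1$ and write $x=\langle g_i,v\rangle$. For $|x|\le1$, integration by parts and $\cos L=0$ show that the $i$th integral equals

$$1+x^2+\frac{2\chi_i}{B^2}\left(\frac{\xi_i\sin L}{L}-\frac{p_i(Lx)}{L^2}\right).$$

The integral is continuously differentiable in $x$, and it is affine for $x>1$ and for $x<-1$. It is therefore smaller than the displayed expression by an amount between $0$ and $(1+1/B)(|x|-1)_+^2$. Averaging and using (F4), we obtain

$$h_0(u)=1+r^2-\nu f(Lv)-e(v)+o(\nu).$$

Here (5) and Young's inequality give $0\le e(v)\le0.19r^4+O(\omega^4)$, and $\omega^4=o(\nu)$.

For $r\le\sqrt2$ we have $|u|=\sqrt{1+2r^2}$ and

$$\frac{r^4}{3+\sqrt5}\le1+r^2-|u|=\frac{r^4}{1+r^2+|u|}\le\frac{r^4}2.$$

Since $1/(3+\sqrt5)>0.1909$, there is an absolute constant $c>0$ such that, for $r\le\sqrt2$,

$$cr^4-\nu f(Lv)-o(\nu)\le h_0(u)-|u|\le\tfrac12r^4-\nu f(Lv)+o(\nu).\tag{6}$$

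*Step 4: locating the peaks.* We consider three regions.

If $u\ne0$ and $r\ge\sqrt2|u_0|$, then (4) gives

$$h_0(u)\ge2(1-1/B)(\sqrt{2/\pi}-\omega)r>\sqrt{5/2}\,r\ge|u|.$$

If $u_0=1$ and $R/L\le r\le\sqrt2$, then (F1) gives $\nu f(Lv)\le O(\nu\Lambda)=o(r^4)$. So (6) again yields $h_0(u)>|u|$.

If $u_0=1$ and $r\le R/L$, then $|u|=1+o(1)$. Now (6) and (F1) give $h_0(u)/|u|\ge1-(1+o(1))\nu\Lambda$.

Let $a_j$ be the unit vector along $(1,\sqrt2\,w_j/L)$. At these points $r^4=O(B^{-4}R^{-12})=o(\nu)$, so (6) and (F3) give $h_0(a_j)\le1-(1-o(1))\nu\Lambda$. The minimum $m_0$ of $h_0$ on the unit sphere is therefore $1-(1+o(1))\nu\Lambda$. Set

$$h=h_0/m_0,\qquad\varepsilon=\nu\Lambda/2,\qquad d=4\sqrt2/L.$$

Then (a) holds, $h(a_j)=1+o(\varepsilon)$, and $\varepsilon/d^2=o(1)$.

A unit vector $a$ with $h(a)\le1+\varepsilon$ satisfies $h_0(a)\le1-(\frac12-o(1))\nu\Lambda$. It is therefore proportional to some $(1,\sqrt2\,v)$ with $r\le R/L$. By (6), $f(Lv)\ge(\frac12-o(1))\Lambda$. Thus $f(Lv)+f(w_j)>1.45\Lambda$, and (F2) implies $|Lv-w_j|\notin[3,10]$.

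Finally, for $|v|,|v'|\le R/L$, the sine of the angle between $(1,\sqrt2\,v)$ and $(1,\sqrt2\,v')$ is $(1+o(1))\sqrt2\,|v-v'|$. This gives (c), and (d) follows from (F3). Fixing $R$ large in terms of $\delta$ completes the proof. ∎

*Proof of Theorem 3(1).* Take $\delta=1/2$ and $n=K-1$. By (d), a path from $a_j$ to $a_i$ contains a point whose angle with $a_j$ has sine $3d/2$. By (c), $s<1/(1+\varepsilon)$ there. Lemma 3 therefore applies with any $1<\tau_0<(1+\varepsilon)/(1+\varepsilon/2)$. ∎

#### A.3.3. Deepening the peaks

Fix $0<\theta\le1/10$. Apply Lemma 4 with $\delta=\theta^4$, and let $\mu$ represent the resulting norm $h$ on $E=\mathbb R^{n+1}$. Put

$$\ell=\lceil\theta^{-2}d^{-2}\rceil,\qquad p=\lceil\theta^{-2}\varepsilon^{-1}\rceil,\qquad k=p+\ell.$$

These integers do not depend on $n$. They satisfy $\ell\varepsilon\le2\theta^2$ and $k\le4\theta^{-2}\varepsilon^{-1}$.

For a tensor $F\in E^{\otimes k}$, let $F_{y_1\dots y_t}$ be its contraction with $y_1,\dots,y_t$ in the first $t$ factors. Define

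$$M_t(F)=\int|F_{y_1\dots y_t}|\,d\mu(y_1)\cdots d\mu(y_t),\qquad M_0(F)=|F|,\qquad H(F)=M_k(F).$$

We shall apply Lemma 3 to $H$ on the symmetric tensors. By (b),

$$H(a_j^{\otimes k})=h(a_j)^k\le e^{4\theta^2}.\tag{7}$$

*Step 1: one contraction.* Regard a unit tensor $G$ of any positive order as a matrix, with rows indexed by its first factor. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its squared singular values, and let $a$ be a leading left singular vector. Put $\Phi=\int|G_y|\,d\mu(y)$. We claim that

$$\Phi\ge1+\frac{1-\lambda_1}{10},\qquad h(a)\le\frac{\Phi}{\sqrt{\lambda_1}}.\tag{8}$$

The second bound follows from $|G_y|^2\ge\lambda_1\langle y,a\rangle^2$. For the first, let $g$ be a standard Gaussian vector. By Fubini's theorem and (a),

$$\Phi=\sqrt{\pi/2}\ \mathbb E\,h(Gg)\ge\sqrt{\pi/2}\ \mathbb E\Bigl(\sum_i\lambda_ig_i^2\Bigr)^{1/2}.$$

The right side is a concave function of the probability vector $\lambda$. It equals $1$ at each $e_i$, and $\pi/\sqrt8>1.1$ at each $(e_i+e_j)/2$ with $i\ne j$.

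If $\lambda_1\le1/2$, then $\lambda$ is a convex combination of these midpoints. Otherwise,

$$\lambda=(2\lambda_1-1)e_1+\sum_{i>1}2\lambda_i\,\frac{e_1+e_i}2.$$

In both cases (8) follows.

In particular, $M_0\le M_1\le\dots\le M_k$ for all tensors, symmetric or not. So $H$ is an $L_1$ norm on the symmetric tensors.

*Step 2: a test for one peak.* Fix $j$, and take an orthonormal basis of $E$ containing $a_j$. Let $T$ be the orthogonal projection onto the span of those basis tensors in which at most $2d^2\ell$ of the last $\ell$ factors differ from $a_j$. It acts only on the last $\ell$ factors. Put $T'=I-T$.

For a unit vector $a$, write $q=\sin^2\angle(a,a_j)$. Then $|Ta^{\otimes\ell}|^2$ is the probability that a binomial variable with parameters $(\ell,q)$ is at most $2d^2\ell$. Since $1/(d^2\ell)\le\theta^2$, Chebyshev's inequality gives

$$|T'a^{\otimes\ell}|\le\theta\ \text{ if }q\le d^2,\qquad|Ta^{\otimes\ell}|\le\theta\ \text{ if }q\ge4d^2.\tag{9}$$

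We claim that every symmetric tensor $G$ of order greater than $\ell$ satisfies

$$|TG|+|T'G|\le(1+2\theta)|G|+\frac{20}\varepsilon\left(\int|G_y|\,d\mu(y)-|G|\right).\tag{10}$$

By homogeneity assume $|G|=1$. If $\Phi>1+\varepsilon/20$, the right side exceeds $2$, while the left side is at most $\sqrt2$.

Otherwise, (8) gives $1-\lambda_1\le\varepsilon/2$ and

$$h(a)\le\frac{1+\varepsilon/20}{\sqrt{1-\varepsilon/2}}\le1+\varepsilon.$$

By (c), one of the two cases in (9) applies to $a$.

By symmetry, projecting any single factor of $G$ onto $a$ removes squared norm $1-\lambda_1$. These projections commute, so projecting all of the last $\ell$ factors removes squared norm at most $\ell\varepsilon/2\le\theta^2$. Thus $G$ is within $\theta$ of a tensor $G'\otimes a^{\otimes\ell}$ with $|G'|\le1$.

By (9), one of $|TG|$ and $|T'G|$ is at most $2\theta$. The other is at most $1$, and $\Phi\ge1$. This proves (10).

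*Step 3: averaging over contractions.* Let $F$ be symmetric of order $k$, and let $0\le t<p$. Apply (10) to $G=F_{y_1\dots y_t}$ and integrate. These contractions commute with $T$. Also, $M_t(TF)\ge|TF|$ by Step 1, and likewise for $T'$. Hence

$$|TF|+|T'F|\le(1+2\theta)M_t(F)+\frac{20}\varepsilon\bigl(M_{t+1}(F)-M_t(F)\bigr).$$

Average over $t=0,\dots,p-1$. The last term telescopes, and every $M_t(F)$ is at most $H(F)$. Therefore

$$|TF|+|T'F|\le(1+2\theta+20\theta^2)\,H(F).\tag{11}$$

*Proof of Theorem 3(2).* At $F=a_j^{\otimes k}$ we have $T'F=0$. At $F=a_i^{\otimes k}$ with $i\ne j$, properties (d) and (9) give $|TF|\le\theta<|T'F|$.

Every path between these two points in the projective space of symmetric tensors thus contains an $F$ with $|TF|=|T'F|=|F|/\sqrt2$. At that point, (11) gives

$$\frac{|F|}{H(F)}\le\frac{1+2\theta+20\theta^2}{\sqrt2}.$$

By (7), the same ratio is at least $e^{-4\theta^2}$ at all $2^n$ points $a_j^{\otimes k}$.

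Given $\tau<\sqrt2$, choose $\theta$ so small that

$$\frac{\sqrt2\,e^{-4\theta^2}}{1+2\theta+20\theta^2}>\tau.$$

This fixes $k$. The symmetric tensors have dimension at most $(n+1)^k$, so for large $K$ we may take $n=\lfloor K^{1/k}\rfloor-1$. Lemma 3 then gives

$$\mathcal N_K(\tau)\ge2^n\ge\exp\bigl(K^{1/(2k)}\bigr)$$

for all sufficiently large $K$. ∎
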